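# Polynomial Error Amplification Is Unavoidable: Lattice Hardness of Learning Misspecified Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data do not come from the model class, a learned autoregressive model can be worse than the best model in the class by a factor that grows with the sequence length $H$. For autoregressive linear models, a factor $O(\sqrt H)$ is achievable in polynomial time, and this is optimal for learners that must output a linear model. For learners that may output any model, the known lower bound is subpolynomial, leaving open whether a factor $H^{o(1)}$ is achievable. We show that it is not, assuming that approximating a worst-case lattice problem takes exponential quantum time. In dimension $d$, every learner running in time $(dH)^C$ incurs a factor $(dH)^{\Omega(1/(C\log^2 (2C)))}$, even with two tokens and with parameters and features in the unit ball. The main step is a sequence-level rejection sampler that cancels the noise of a lattice problem up to an exponentially small error. Our analysis also rules out approximation factors $d^{o(1)}$ and $(1/\gamma)^{o(1)}$ for improper agnostic learning of halfspaces with margin $\gamma$.

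## 1 Introduction

An autoregressive model is trained on individual tokens but judged on whole responses. If the class contains the data distribution, maximum likelihood converges in Hellinger distance at a rate with no explicit dependence on the response length $H$ (Foster et al., 2024). Otherwise, one asks for an error of at most $A\cdot\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the smallest squared Hellinger distance within the class. The factor $A$ measures error amplification.

Rohatgi et al. (2025) showed that $A=O(1)$ is possible with unlimited computation, whereas next-token objectives incur $A=\Omega(H)$. They asked for the best factor achievable by any efficient algorithm, with autoregressive linear models as the test case. Under a cryptographic assumption, they excluded $A=\exp((\log H)^{1-\Omega(1)})$. Jiang et al. (2026) then gave a polynomial-time learner with $A=O(\min\{d,\sqrt H\})$, and proved that $\sqrt H$ is optimal for *proper* learners, which return a member of the class.

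A learner is free, however, to fit a larger network or an ensemble. For such *improper* learners, these results allow a factor as small as $H^{1/\log\log H}$. Can a polynomial-time learner achieve subpolynomial error amplification? We answer this question negatively. The same gap has been present for agnostic learning of halfspaces since the work of Daniely (2016), and we obtain the same answer there.

**Contributions.**

- We prove that every polynomial-time learner for autoregressive linear models has a polynomial approximation factor, under the exponential hardness of a worst-case lattice problem (Theorem 1). The same holds for halfspaces, with or without a margin. The exponent depends on the running time of the learner, and we do not determine its optimal value.
- We show how to sample a response from a teacher when only a noisy version of its input is known (Proposition 1). The noise is inverse polynomial, while the sampling error is exponentially small and independent of $H$.
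- We turn a learned model into a lattice algorithm, preserving the dimension and allowing exponentially many samples (Propositions 3–5).

**Notation.** We write $\mathbb B^d$ for the Euclidean unit ball and $\mathcal G$ for the standard Gaussian law on $\mathbb R^n$. The variables $G$ and $G'$ are independent standard normal scalars. For a distribution $\mu$ and a conditional distribution $p$, the joint law is $\mu\otimes p$. The squared Hellinger distance $D^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ satisfies
$$D^2(P,Q)\le\|P-Q\|_1\le2\sqrt{D^2(P,Q)}.\tag{1}$$
Logarithms are natural, and the lattice dimension $n$ is always sufficiently large. Reductions use $\mathrm{poly}(n)$ bits of precision. As usual, we omit the resulting errors, which can be made smaller than $2^{-n}$ per sample.

## 2 Learning problems and lattice problems

### 2.1 Autoregressive linear models

**Model definition.** Given a prompt $u$, an autoregressive linear model draws token $y_t$ with probability proportional to $\exp\langle\theta,\phi(u,y_{\le t})\rangle$, where $\phi$ is a known feature map. For a lower bound, one feature map suffices. We take $u,\theta\in\mathbb B^d$, tokens in $\{\pm1\}$, and $\phi(u,y_{\le t})=y_tu$. Thus
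$$p_\theta(y\mid u)=\prod_{t=1}^H\frac{\exp(y_t\langle\theta,u\rangle)}{2\cosh\langle\theta,u\rangle}.$$

**Learners.** Let $P^\star$ be any distribution on $\mathbb B^d\times\{\pm1\}^H$, with prompt marginal $\mu$, and let
$$\mathrm{opt}=\min_{\theta\in\mathbb B^d}D^2(\mu\otimes p_\theta,P^\star).$$
A *$(C,\kappa)$-learner* receives independent samples from $P^\star$, runs in time $(dH)^C$, and outputs a randomized circuit that maps prompts to responses. With probability at least $2/3$, the conditional distribution $\hat p$ of this circuit must satisfy
$$D^2(\mu\otimes\hat p,P^\star)\le(dH)^\kappa\,\mathrm{opt}+10^{-3}.$$
We require this only for all sufficiently large $d$ and $H$, and only for prompts with $O(\log(dH))$ bits per coordinate.

### 2.2 Halfspaces

For a distribution of $(U,Y)\in\mathbb B^d\times\{\pm1\}$, let
$$\mathrm{opt}_\gamma=\inf_{\theta\in\mathbb B^d}\mathbb P(Y\langle\theta,U\rangle\le\gamma).$$
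A *$(C,\kappa)$-learner for halfspaces* runs in time $(d/\gamma)^C$. Whenever $\mathrm{opt}_\gamma\le(d/\gamma)^{-\kappa}$, it outputs with probability at least $2/3$ a circuit with classification error at most $1/2-\varepsilon$, for some constant $\varepsilon\in(0,1/2]$. We require this for all sufficiently large $d$ and $1/\gamma$, again with logarithmic bit length.

### 2.3 Lattices

**Hardness assumption.** For an $n$-dimensional lattice $L$, let $\lambda_n(L)$ be the smallest $r$ such that $L$ contains $n$ linearly independent vectors of length at most $r$. The problem $n^3$-SIVP asks for $n$ linearly independent lattice vectors of length at most $n^3\lambda_n(L)$. The input is a basis whose bit length is bounded by a fixed polynomial in $n$.

> **Assumption 1.** There is $c_0>0$ such that no quantum algorithm solves $n^3$-SIVP in the worst case in time $2^{c_0n}\mathrm{poly}(n)$.

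**Phase recovery.** Our intermediate problem is a search version of continuous learning with errors (Bruna et al., 2021). A vector $s\in\mathbb R^n$ and a noise level $\sigma$ are unknown, with
$$\|s\|\le6\sqrt n,\qquad\frac1{30n}\le\sigma\le\frac1{4n}.$$
The algorithm receives independent samples
$$X\sim\mathcal G,\qquad Z=\langle s,X\rangle+\sigma G\pmod{2\pi}.$$
It must output $\xi$ with $\|\xi-s\|\le n^{1/3}$, with probability at least $1-n^{-2}$.

## 3 From noisy phases to autoregressive data

We use a teacher whose logit is $\cos\langle s,x\rangle/\sqrt H$. This section shows that its responses can be simulated from noisy phases, that a linear model matches it on almost all prompts, and that any model close to it reveals $s$.

### 3.1 Removing the noise at the sequence level

**The teacher.** For $\varphi\in\mathbb R$, let $T_\varphi$ be the law of $H$ independent tokens, each drawn with probability proportional to $\exp(y_t\cos\varphi/\sqrt H)$. We write it in energy form, as the sum of the token scores minus the sum of the local log-partitions (Blondel et al., 2025). With $S(y)=H^{-1/2}\sum_ty_t$,
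$$T_\varphi(y)=2^{-H}e^{R_y(\varphi)},\qquad R_y(\varphi)=S(y)\cos\varphi-H\log\cosh\frac{\cos\varphi}{\sqrt H}.$$

**Why a correction is needed.** We must sample from $T_\varphi$ given only $z=\varphi+\sigma G$. Sampling from $T_z$ guarantees an error polynomially small in $n$. Since $H$ will be exponential in $n$, this is only $1/\mathrm{polylog}(H)$, whereas we need $H^{-\Omega(1)}$. Nor can we take $\sigma$ exponentially small, since lattice basis reduction recovers $s$ from nearly noiseless phases (Song et al., 2021).

**The correction.** The energy $R_y$ is holomorphic near the real axis, and a holomorphic function equals its average over a circle. Adding imaginary noise $i\sigma G'$ makes the total noise rotation invariant, so it cancels on average. We implement this by reweighting the complete response. Given $z$ and $\sigma$:

1. Draw $Y\sim T_z$ and $G'$. Reject if $|S(Y)|>\sqrt n$ or $|G'|>\sqrt n$.
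2. Otherwise, accept $Y$ with probability
$$\tfrac12\operatorname{Re}\exp\big(R_Y(z+i\sigma G')-R_Y(z)\big).\tag{2}$$

The procedure depends on $z$ only modulo $2\pi$.

> **Proposition 1 (Noise removal).** Let $H\ge6$ and $0<\sigma\le1/(4n)$. The quantity (2) lies in $[0,1]$. For $\varphi\in\mathbb R$, let $a_\varphi(y)$ be the probability that the procedure accepts and returns $y$ on input $z=\varphi+\sigma G$. Then
> $$\|2a_\varphi-T_\varphi\|_1\le e^{-n/3}.$$

Appendix B.1 contains the proof.

### 3.2 Linearizing the teacher

Fix a rational constant $\alpha\in(0,1]$, and set
$$k=\lceil\alpha n\rceil,\qquad N=\big\lceil(33n/k)^k\big\rceil,\qquad\eta=e^{-\alpha^2n/4000}.\tag{3}$$
We have $\alpha n\le\log N\le2\alpha n\log(33/\alpha)$.

> **Proposition 2 (Linearization).** There is a map $\psi:\mathbb R^n\to\mathbb B^N$, computable in time $\mathrm{poly}(N)$ and with coordinates that are multiples of $N^{-3}$, with the following property. For every $s$ with $\|s\|\le6\sqrt n$, some $\theta\in\mathbb B^N$ satisfies
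> $$\mathbb P_{X\sim\mathcal G}\Big(\big|N\langle\theta,\psi(X)\rangle-\cos\langle s,X\rangle\big|>2\eta\Big)\le3\eta.$$

Appendix B.2 contains the proof, which uses a Taylor polynomial of degree less than $k$.

**Choice of the degree.** For fixed $\alpha$, the error $\eta$ is polynomially small in $N$. For small $\alpha$, any prescribed power of $N$ is a small exponential in $n$. We need both properties, which is why the underlying problem must be exponentially hard.

### 3.3 Reading the secret from a learned model

An improper learner returns no estimate of $s$. We can, however, run its output on prompts of our choice.

> **Proposition 3 (List decoding).** Fix $c\in(0,1]$. Suppose that a randomized oracle, on input $x\in\mathbb R^n$, returns a value in $[-1,1]$ with mean $F(x)$. Using $2^{O(\sqrt n\log n)}$ time and oracle calls, one can produce a list of at most $2^{O(\sqrt n)}$ vectors with the following guarantee. If $\|s\|\le6\sqrt n$ and
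> $$\mathbb E_{X\sim\mathcal G}[F(X)\cos\langle s,X\rangle]\ge c,$$
> then with probability at least $0.9$ the list contains $\xi$ with $\|\xi-s\|^2=O(\sqrt n)$. The implied constants depend only on $c$.

Appendix B.3 contains the proof.

## 4 Hardness analysis

### 4.1 Learners recover phases

Combining the three propositions gives a classical reduction that uses no hardness assumption.

> **Proposition 4 (Learning implies phase recovery).** Fix $C\ge1$ and a rational $\alpha\in(0,1]$, and let
> $$\kappa=\frac{\alpha}{32000\log(33/\alpha)}.$$
> Suppose that a $(C,\kappa)$-learner exists for autoregressive linear models or for halfspaces. Then phase recovery can be solved in randomized time $\exp\big(O(C\alpha\log(33/\alpha))\,n\big)$, where the implied constant is absolute.

Appendix B.4 contains the proof. The autoregressive instances have $d=N$ and $H=N^2$.

### 4.2 Phase recovery solves worst-case lattice problems

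Bruna et al. (2021) reduce worst-case lattice problems to continuous learning with errors in the polynomial-time regime. We need a version for solvers that use exponentially many samples and return only a rough estimate of the secret.

> **Proposition 5 (Worst-case reduction).** There is an absolute constant $\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0]$. If phase recovery can be solved in randomized time $2^{\delta n}$, then $n^3$-SIVP can be solved in quantum time $2^{O(\delta n)}\mathrm{poly}(n)$, where the implied constant is absolute.

Appendix B.5 contains the proof, which follows the iteration of Regev (2009).

### 4.3 Polynomial lower bounds

> **Theorem 1 (Polynomial error amplification).** Under Assumption 1, there is $c>0$ such that, for every $C\ge1$ and
> $$\kappa=\frac{c}{C\log^2(2C)},$$
> there is no $(C,\kappa)$-learner for autoregressive linear models and no $(C,\kappa)$-learner for halfspaces.

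Appendix B.6 contains the proof. It also gives the theorem if Assumption 1 is replaced by the classical exponential hardness of phase recovery.

**Autoregressive models.** A polynomial-time learner with factor $(dH)^{o(1)}$ would be a $(C,\kappa)$-learner for some $C$ and every $\kappa>0$. No such learner exists. Together with the upper bound of Jiang et al. (2026), this shows that a polynomial factor is both necessary and sufficient in polynomial time.

**Halfspaces.** Likewise, no polynomial-time learner guarantees error $(d/\gamma)^{o(1)}\mathrm{opt}_\gamma+0.1$. The optimal error without a margin requirement is at most $\mathrm{opt}_\gamma$. Hence a factor $d^{o(1)}$ is also impossible for ordinary agnostic learning of halfspaces.

## 5 Related work

**Misspecified autoregressive models.** The problem is due to Rohatgi et al. (2025), whose lower bound is the closest earlier result. It assumes subexponential hardness of learning parity with noise. We follow their idea of spreading a small bias over a long response, so that bounded logits can represent a polynomial with large coefficients. The lower bound of Jiang et al. (2026) has the optimal exponent and assumes only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, but it applies to proper learners. Xu et al. (2026) obtain horizon-free approximation when misspecification is measured in joint KL divergence, which can be much larger than squared Hellinger distance.

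**Agnostic learning of halfspaces.** Polynomial-time algorithms achieve factors $O(d)$ (Kearns and Li, 1993) and slightly less than $1/\gamma$ (Birnbaum and Shalev-Shwartz, 2012). Daniely (2016) excluded $2^{(\log d)^{1-\nu}}$ for every $\nu>0$, assuming hardness of refuting random XOR formulas. His reduction represents a hard function by a polynomial on typical inputs. Tiegel (2023) and Diakonikolas et al. (2022) used periodic functions in this way to obtain lower bounds from subexponential lattice assumptions, for agnostic learning and for Massart noise.

Our halfspace instances belong to this family. The stronger conclusion comes from taking the degree linear in $n$, bounding the Euclidean norms, and carrying out the worst-case reduction at exponential scale. Classification needs only the sign of the polynomial, so Proposition 1 is not used there. Bounding the norm of a polynomial in a monomial feature space is a standard kernel argument (Shalev-Shwartz et al., 2011).

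**Sources of exponential hardness.** Parity with noise can be learned in time $2^{O(n/\log n)}$ (Blum et al., 2003). Learning with errors with binary secrets also admits subexponential algorithms given enough samples (Kirchner and Fouque, 2015). Starting from either problem would force $\alpha\to0$ in our argument, so we use the real-valued secrets of Bruna et al. (2021). Song et al. (2021) used those to prove hardness of learning a noisy cosine neuron. Aggarwal et al. (2023) study worst-case lattice reductions beyond polynomial time.

**Deconvolution and decoding.** Unbiased estimation of an analytic function of a normal mean, including by adding imaginary noise, comes from the measurement-error literature (Stefanski, 1989; Stefanski and Cook, 1995). Lou et al. (2024) construct reductions between statistical models by rejection sampling from signed kernels. Proposition 1 combines these ideas for sequence likelihoods. Proposition 3 is a blockwise Gaussian variant of the algorithms of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993).

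## 6 Conclusion

**What is settled.** Under Assumption 1, no polynomial-time algorithm achieves subpolynomial error amplification, whatever its objective or output architecture. This already holds when the tokens are independent given the prompt and all logits lie in $[-1,1]$.

**Limitations.** Our exponent tends to zero as $C$ grows. Theorem 1 therefore allows a separate polynomial-time learner with factor $H^\kappa$ for each $\kappa>0$, and we do not decide whether an improper learner can beat $\sqrt H$. We assume exponential hardness, whereas the earlier cryptographic lower bounds discussed above assume subexponential hardness. Finally, our result concerns learning from samples. It does not cover learners that observe the teacher's probabilities.

## A Background on lattices

Let $\rho_r(x)=\exp(-\pi\|x\|^2/r^2)$. We write $\nu_r$ for the continuous Gaussian with density proportional to $\rho_r$, in the dimension given by the context. We write $D_{\Lambda,r}$ for the distribution proportional to $\rho_r$ on a lattice coset $\Lambda$.

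The dual lattice is $L^*$, and $\lambda_1$ denotes the length of a shortest nonzero vector. The smoothing parameter $\mathrm{sm}(L)$ is the least $r$ with $\sum_{w\in L^*\setminus\{0\}}\rho_{1/r}(w)\le2^{-n}$. Distances between distributions in this appendix are in total variation. Numbered results are from Regev (2009).

- **(L1)** For large $n$, $\mathrm{sm}(L)\le\sqrt n\,\lambda_n(L)$ (Micciancio and Regev, 2007). Also, $\lambda_1(L^*)\lambda_n(L)\ge1$.
- **(L2)** (Claim 3.9.) If $(r^{-2}+r'^{-2})^{-1/2}\ge\mathrm{sm}(L)$, the sum of independent samples from $D_{L,r}$ and $\nu_{r'}$ is within $4\cdot2^{-n}$ of $\nu_{\sqrt{r^2+r'^2}}$.
- **(L3)** (Corollary 3.10.) Let $\Lambda$ be a coset of $L$ and $f\in\mathbb R^n$. Let $v\sim D_{\Lambda,r}$ and the scalar $g\sim\nu_a$ be independent. If $(r^{-2}+\|f\|^2/a^2)^{-1/2}\ge\mathrm{sm}(L)$, then $\langle v,f\rangle+g$ is within $4\cdot2^{-n}$ of $\nu_{\sqrt{r^2\|f\|^2+a^2}}$.
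- **(L4)** (Lemma 3.2.) For $r>2^{2n}\lambda_n(L)$, one can sample in polynomial time within $2^{-\Omega(n)}$ of $D_{L,r}$.
- **(L5)** (Lemma 3.14, with the error bound from its proof.) Let $\Delta<\lambda_1(L^*)/2$. Suppose that an oracle returns the closest point of $L^*$ for every input within distance $\Delta$ of $L^*$. Then a polynomial-time quantum algorithm using this oracle samples within $2^{-\Omega(n)}$ of $D_{L,\sqrt n/(\sqrt2\Delta)}$.
- **(L6)** (Lemma 2.5 and Corollary 3.16.) Let $r\ge\sqrt2\,\mathrm{sm}(L)$. With probability $1-2^{-\Omega(n)}$, $n^2$ independent samples from $D_{L,r}$ span $\mathbb R^n$ and all have length at most $r\sqrt n$.
- **(L7)** In polynomial time, one can approximate $\lambda_n(L)$ within a factor $2^n$ (Lenstra et al., 1982) and solve the closest vector problem within a factor $2^{n/2}$ (Babai, 1986).

## B Proofs

### B.1 Proof of noise removal (Proposition 1)

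**The weight is a probability.** On the strip $|\operatorname{Im}\zeta|\le1/2$, we have $|\cos\zeta|,|\sin\zeta|\le\cosh(1/2)<1.13$. Since $H\ge6$, this gives $|\cos\zeta|/\sqrt H<1/2$, so $R_y$ is holomorphic on a neighborhood of the strip. For $|w|\le1/2$, comparing Taylor coefficients gives $|\tanh w|\le\tan|w|\le1.1|w|$.

If $|S(y)|\le\sqrt n$, it follows that
$$|R_y'(\zeta)|=|\sin\zeta|\,\Big|S(y)-\sqrt H\tanh\frac{\cos\zeta}{\sqrt H}\Big|\le1.13(\sqrt n+1.25)\le2\sqrt n.$$
For real $z$ and $|G'|\le\sqrt n$, the segment from $z$ to $z+i\sigma G'$ lies in the strip. Therefore
$$|R_y(z+i\sigma G')-R_y(z)|\le2\sigma n\le\tfrac12.$$
For $|w|\le1/2$, we have $0\le\operatorname{Re}e^w\le2$. Extending $T_\zeta(y)=2^{-H}e^{R_y(\zeta)}$ to the strip, we obtain
$$0\le\operatorname{Re}T_{z+i\sigma G'}(y)\le2T_z(y).\tag{4}$$
This proves the first claim.

**The noise cancels.** For $|S(y)|\le\sqrt n$, the procedure gives
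$$2a_\varphi(y)=\mathbb E\big[\operatorname{Re}T_{\varphi+\sigma(G+iG')}(y)\,\mathbf 1\{|G'|\le\sqrt n\}\big].$$
Let $\mathcal E=\{G^2+G'^2\le n\}$, which has probability $1-e^{-n/2}$. Given its modulus, $G+iG'$ is uniform on a circle. By the mean value property, the contribution of $\mathcal E$ is exactly $(1-e^{-n/2})T_\varphi(y)$.

By (4), the remaining contribution lies between $0$ and $2\,\mathbb E[T_{\varphi+\sigma G}(y)\mathbf 1_{\mathcal E^c}]$. These upper bounds sum over $y$ to at most $2e^{-n/2}$.

For $|S(y)|>\sqrt n$, we have $a_\varphi(y)=0$. Under $T_\varphi$, the mean of $S$ lies in $[-1,1]$. Hoeffding's inequality bounds the mass of these responses by $2e^{-(\sqrt n-1)^2/2}$. Hence
$$\|2a_\varphi-T_\varphi\|_1\le3e^{-n/2}+2e^{-(\sqrt n-1)^2/2}\le e^{-n/3}.\qquad\square$$

### B.2 Proof of linearization (Proposition 2)

For each multi-index $m\in\mathbb N^n$ with $|m|<k$, define
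$$\Phi_m(v)=\sqrt{\frac{(12n)^{|m|}}{N\,m!}}\;v^m.$$
There are at most $\binom{n+k}{k}\le(2en/k)^k\le N$ such indices, and we pad with zeros to dimension $N$. The multinomial theorem gives
$$\sum_{|m|=j}\Phi_m(v)\Phi_m(v')=\frac{(12n\langle v,v'\rangle)^j}{N\,j!}.\tag{5}$$
For $\|v\|\le1$, since $12e<33$,
$$\|\Phi(v)\|^2\le\frac1N\Big(\frac{12n}{k}\Big)^k\sum_{j<k}\frac{k^j}{j!}\le\frac1N\Big(\frac{12en}{k}\Big)^k\le1.$$

If $\|x\|\le2\sqrt n$, let $\psi(x)$ be $\Phi(x/(2\sqrt n))$ with each coordinate rounded toward zero to a multiple of $N^{-3}$. Otherwise, let $\psi(x)=0$. Set
$$\theta_m=\cos^{(|m|)}(0)\,\Phi_m\big(s/(6\sqrt n)\big),$$
where $\cos^{(j)}$ is the $j$th derivative. Both vectors lie in $\mathbb B^N$.

Suppose that $\|x\|\le2\sqrt n$, and write $t=\langle s,x\rangle$. By (5), before rounding, $N\langle\theta,\psi(x)\rangle$ is the Taylor polynomial of $\cos t$ of degree less than $k$. If $|t|\le k/e^2$, its error is at most
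$$|t|^k/k!\le(e|t|/k)^k\le e^{-k}\le\eta.$$
Rounding adds at most $N\cdot N^{1/2}\cdot N^{-3}\le\eta$.

Finally, Gaussian concentration and $72e^4<4000$ give
$$\mathbb P(\|X\|>2\sqrt n)\le e^{-n/2}\le\eta,\qquad\mathbb P\big(|\langle s,X\rangle|>k/e^2\big)\le2e^{-k^2/(72e^4n)}\le2\eta.\qquad\square$$

### B.3 Proof of list decoding (Proposition 3)

Partition the coordinates into at most $\lceil\sqrt n\rceil$ blocks, each of size at most $\lceil\sqrt n\rceil$. For a block $B$ and $\xi\in\mathbb R^B$, define $W(\xi)\ge0$ by
$$W(\xi)^2=\mathbb E_{X_{-B}}\Big|\mathbb E_{X_B}\big[F(X)e^{-i\langle\xi,X_B\rangle}\big]\Big|^2.$$
The function $W$ is $1$-Lipschitz, because $|F|\le1$ and $\mathbb E|\langle\xi-\xi',X_B\rangle|\le\|\xi-\xi'\|$. By Cauchy–Schwarz,
$$W(s_B)\ge\big|\mathbb E[F(X)e^{-i\langle s,X\rangle}]\big|\ge c.$$

**Finding heavy frequencies.** Let $X'$ be obtained from $X$ by resampling block $B$. Then
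$$W(\xi)^2=\mathbb E\big[F(X)F(X')\cos\langle\xi,X_B-X'_B\rangle\big],$$
so two oracle calls give a bounded unbiased estimate.

Take a grid that is a $(c/4)$-net of the ball of radius $6\sqrt n$ in $\mathbb R^B$. It has $2^{O(\sqrt n\log n)}$ points. Estimate $W^2$ within $c^2/16$ at every grid point of every block. By Hoeffding's inequality and a union bound, polynomially many calls per point make all estimates accurate with probability at least $0.9$. We work on this event.

Mark a point if its estimate is at least $c^2/2$. A grid point nearest to $s_B$ has $W^2\ge9c^2/16$, so it is marked. Every marked point has $W^2\ge c^2/4$.

**Few clusters remain.** Define $\Delta_0$ by $e^{-\Delta_0^2/2}=c^2/8$. Greedily choose a maximal set $\xi_1,\dots,\xi_m$ of marked points at pairwise distance at least $\Delta_0$. The Gram matrix of the functions $e^{i\langle\xi_j,X_B\rangle}$ has entries $e^{-\|\xi_j-\xi_l\|^2/2}$, so its operator norm is at most $1+mc^2/8$.

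For each $x_{-B}$, the function $F(\cdot,x_{-B})$ has $L^2$ norm at most one. The sum of its squared inner products with these $m$ functions is therefore at most that operator norm. Averaging over $x_{-B}$ gives
$$mc^2/4\le\sum_jW(\xi_j)^2\le1+mc^2/8,$$
so $m\le8/c^2$. By maximality, some $\xi_j$ is within $\Delta_0+c/4$ of $s_B$.

Output every vector obtained by choosing one of these points in each block. If some block has more than $8/c^2$ points, output the empty list instead. The list has at most $2^{O(\sqrt n)}$ elements. On the event above, one of them has squared error $O(1)$ in each block, and hence $O(\sqrt n)$ in total. $\square$

### B.4 Proof that learning implies phase recovery (Proposition 4)

Use the parameters (3), and take $\psi$ and $\theta$ from Proposition 2. The upper bound on $\log N$ gives $4\kappa\log N\le\alpha^2n/4000$, that is,
$$\eta\le N^{-4\kappa}.\tag{6}$$
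From either learner, we first construct an oracle satisfying the hypothesis of Proposition 3.

**Autoregressive models: generating the data.** Set $d=N$ and $H=N^2$. Let $Q$ be the law of $(X,Y)$ when $X\sim\mathcal G$ and $Y\sim T_{\langle s,X\rangle}$.

Since $\sigma$ is unknown, we try every $\hat\sigma$ in a geometric grid of ratio $1+\eta$ in $[1/(30n),1/(4n)]$. There are $O(1/\eta)=O(N)$ guesses. Consider one with $|\hat\sigma/\sigma-1|\le\eta$.

For each phase sample $(X,Z)$, run the procedure of Section 3.1 on $Z$ with parameter $\hat\sigma$. Let $Q_{\rm acc}$ be the resulting subprobability measure of accepted pairs $(X,Y)$. Centered normal laws with standard deviations $\sigma$ and $\hat\sigma$ are at $L^1$ distance $O(\eta)$. Proposition 1 therefore gives
$$\|2Q_{\rm acc}-Q\|_1\le e^{-n/3}+O(\eta)=O(\eta).$$
The acceptance probability is thus $1/2+O(\eta)$, and the law $\tilde Q$ of an accepted pair satisfies
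$$\|\tilde Q-Q\|_1=O(\eta).\tag{7}$$
We give the learner the accepted pairs $(\psi(X),Y)$. Denote their law by $P^\star$ and its prompt marginal by $\mu$.

**Autoregressive models: bounding the misspecification.** The second derivative of $\log\cosh$ is at most one. Two response laws with constant logits $b$ and $b'$ thus have KL divergence at most $H(b-b')^2/2$. By Pinsker's inequality, their $L^1$ distance is at most $N|b-b'|$. Proposition 2 yields
$$\mathbb E_{X\sim\mathcal G}\big\|p_\theta(\cdot\mid\psi(X))-T_{\langle s,X\rangle}\big\|_1\le2\eta+2\cdot3\eta=8\eta.\tag{8}$$
By (7), the $X$-marginal of $\tilde Q$ is within $O(\eta)$ of $\mathcal G$. Combining (7) and (8), and applying $\psi$ to the prompt, we get $\|\mu\otimes p_\theta-P^\star\|_1=O(\eta)$. By (1), $\mathrm{opt}=O(\eta)$. By (6),
$$(dH)^\kappa\,\mathrm{opt}=O(N^{3\kappa}\eta)=o(1).$$

With probability at least $2/3$, the learner's guarantee and (1) now give
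$$\|\mu\otimes\hat p-\mu\otimes p_\theta\|_1\le2\sqrt{10^{-3}}+o(1).$$
Changing the prompt distribution back to $\mathcal G$ and using (8), we conclude that
$$\mathbb E_{X\sim\mathcal G}\big\|\hat p(\cdot\mid\psi(X))-T_{\langle s,X\rangle}\big\|_1\le0.07.\tag{9}$$

**Autoregressive models: the oracle.** On input $x$, draw $Y\sim\hat p(\cdot\mid\psi(x))$ and return $\operatorname{sign}S(Y)$. Let $F(x)$ be the mean of this output.

Under $T_\varphi$, the statistic $S$ has mean $\cos\varphi+o(1)$ and variance $1-o(1)$. By the Berry–Esseen theorem, the mean of its sign is $g(\cos\varphi)+o(1)$ uniformly in $\varphi$, where $g(b)=\mathbb E\operatorname{sign}(b+G)$. The function $g$ is odd and is concave on $[0,1]$. Hence $b\,g(b)\ge g(1)b^2\ge0.68b^2$ for $|b|\le1$.

Also, $\mathbb E\cos^2\langle s,X\rangle=(1+e^{-2\|s\|^2})/2\ge1/2$. With (9), this gives
$$\mathbb E[F(X)\cos\langle s,X\rangle]\ge0.34-0.07-o(1)\ge\tfrac14.$$

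**Halfspaces.** Set $d=N$ and $\gamma=N^{-2}$, and let $\varepsilon$ be the learner's advantage. Accept a phase sample with probability
$$w(Z)=|\cos Z|\,\mathbf 1\{|\cos Z|\ge\varepsilon/4\},$$
and give the learner $(\psi(X),Y)$ with $Y=\operatorname{sign}\cos Z$. Since $\mathbb E|\cos Z|\ge\mathbb E\cos^2Z\ge1/2$, the acceptance probability is at least $3/8$.

We have $\mathbb P(|\sigma G|>\varepsilon/8)\le2e^{-\varepsilon^2n^2/8}\le\eta$. Outside this event and the exceptional event of Proposition 2, every accepted sample satisfies
$$Y\langle\theta,\psi(X)\rangle\ge(\varepsilon/8-2\eta)/N>\gamma.$$
Therefore $\mathrm{opt}_\gamma\le11\eta\le N^{-3\kappa}=(d/\gamma)^{-\kappa}$, by (6).

With probability at least $2/3$, the learner returns a classifier $h$ with error at most $1/2-\varepsilon$. Let $F=h\circ\psi$. Then
$$\mathbb E[w(Z)YF(X)]\ge\tfrac38\cdot2\varepsilon.$$
Since $|w(Z)Y-\cos Z|\le\varepsilon/4$, it follows that
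$$\varepsilon/2\le\mathbb E[F(X)\cos Z]=e^{-\sigma^2/2}\,\mathbb E[F(X)\cos\langle s,X\rangle].$$

**Selecting a candidate.** In both cases, apply Proposition 3 to the oracle. One trial produces a vector at squared distance $O(\sqrt n)$ from $s$ with probability at least $1/2$. This includes the negligible probability that too few samples are accepted within $N^{O(C)}$ steps, after which we stop the trial.

Run $n$ independent trials, for each guess $\hat\sigma$ in the autoregressive case, and merge the lists. The merged list has at most $2^{O(n)}$ elements and contains such a vector with probability at least $1-2^{-n}$.

For every $\xi$,
$$\mathbb E\cos(Z-\langle\xi,X\rangle)=\exp\big(-(\|\xi-s\|^2+\sigma^2)/2\big).$$
Using $2^{O(n^{3/5})}$ fresh samples, estimate this score within $e^{-n^{3/5}}$ for every candidate. By Hoeffding's inequality, all estimates are accurate with probability at least $1-2^{-n}$.

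The best true score is at least $e^{-O(\sqrt n)}$, so the candidate with the largest estimate has at least half the best true score. It therefore satisfies $\|\xi-s\|^2=O(\sqrt n)\le n^{2/3}$.

Training the learner and evaluating its output each take time $N^{O(C)}$. The total time is $N^{O(C)}2^{o(n)}$, which is the claimed bound. $\square$

### B.5 Proof of the worst-case reduction (Proposition 5)

Let $T=2^{\delta n}$ bound the time and sample size of the phase solver. Fix
$$r\ge r_*:=n^{9/4}\lambda_n(L),\qquad\Delta=\sqrt{2n}/r.$$
By (L1), $\Delta<\lambda_1(L^*)/2$. We show how to turn samples from $D_{L,r}$ into samples from $D_{L,r/2}$.

**From a target to phase samples.** Let $t=u+f$ with $u\in L^*$ and $\|f\|\le\Delta$. Define
$$\tau=\frac1{100n^{3/2}},\qquad r'=\frac{\tau r}{\sqrt{1-\tau^2}},\qquad a=\tau r\Delta,\qquad\beta=\sqrt{2\pi(1-\tau^2)}.$$
By (L1), $\tau r/\sqrt2\ge\mathrm{sm}(L)$. Draw independently $v\sim D_{L,r}$, a vector $w\sim\nu_{r'}$, and a scalar $g\sim\nu_a$. With $q=v+w$, output
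$$X=\beta q/r,\qquad Z=2\pi(\langle v,t\rangle+g)\pmod{2\pi}.$$
Since $r^{-2}+r'^{-2}=(\tau r)^{-2}$, fact (L2) shows that $X$ is within $4\cdot2^{-n}$ of $\mathcal G$ in total variation.

Let $v'=v-(1-\tau^2)q$. Completing the square shows that, given $q$, the law of $v'$ is $D_{L-(1-\tau^2)q,\,\tau r}$. Since $\langle v,u\rangle$ is an integer,
$$Z=\langle s,X\rangle+2\pi(\langle v',f\rangle+g)\pmod{2\pi},\qquad s=\beta rf.$$
We have $\|s\|\le2\sqrt{\pi n}\le6\sqrt n$.

The hypothesis of (L3) holds for $v'$ because $\|f\|/a\le1/(\tau r)$. For every $q$, the term $2\pi(\langle v',f\rangle+g)$ is therefore within $4\cdot2^{-n}$ of a centered normal variable with standard deviation
$$\sigma=\sqrt{2\pi(\tau^2r^2\|f\|^2+a^2)}\in\Big[\frac{2\sqrt\pi}{100n},\frac{2\sqrt{2\pi}}{100n}\Big]\subset\Big[\frac1{30n},\frac1{4n}\Big].$$
Thus $(X,Z)$ is within $8\cdot2^{-n}$ of a valid phase sample. Given $T$ such samples, the solver returns $\xi$ such that $\hat f=\xi/(\beta r)$ satisfies
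$$\|\hat f-f\|\le n^{1/3}/(\beta r)\le\Delta/2,$$
except with probability $n^{-2}+8T2^{-n}$.

**Finding the closest point.** Replace $t$ by
$$2(t-\hat f)=2u+2(f-\hat f),$$
which is again within $\Delta$ of $L^*$. Repeat this step $n$ times with fresh samples, and divide the final target by $2^n$. The result is within $2^{-n}\Delta$ of $u$, so Babai's algorithm (L7) returns $u$. For $\delta\le1/2$, this attempt succeeds with probability at least $1/2$. We can recognize success, since $u$ is the only point of $L^*$ within $\Delta$ of $t$.

**A deterministic oracle.** Let $\ell=\mathrm{poly}(n)$ bound the bit length of the queries made in (L5). Prepare independent samples and random coins for $\ell+n+1$ attempts. By a union bound over all queries, with probability at least $1-2^{-n}$, every valid query is answered by at least one attempt.

Fixing these samples and coins gives a deterministic circuit of size $\mathrm{poly}(n,T)$ that implements the oracle of (L5), and this circuit can be evaluated in superposition. Its construction uses $M=(\ell+n+1)nT$ samples from $D_{L,r}$.

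Run (L5) independently $M$ times with this circuit. In time $\mathrm{poly}(n,T)$, we obtain a tuple within total variation $2^{-n}+M2^{-\Omega(n)}$ of $M$ independent samples from $D_{L,r/2}$. This error is $2^{-\Omega(n)}$ when $\delta$ is at most a sufficiently small absolute constant $\delta_0$.

**Iteration.** By (L7), choose $r_0$ with
$$2^{2n}\lambda_n(L)<r_0\le2^{3n+1}\lambda_n(L),$$
and obtain $M$ samples from (L4). Apply the halving procedure $3n+1$ times, stopping each application at its time bound. The analysis above applies until the width first lies in $[r_*,2r_*)$, and the errors up to that level sum to $2^{-\Omega(n)}$.

By (L6), with probability $1-2^{-\Omega(n)}$, the samples at that level contain $n$ linearly independent lattice vectors of length at most
$$2r_*\sqrt n\le n^3\lambda_n(L).$$
We do not need to identify this level. Sort all lattice vectors produced by length, and greedily select a linearly independent set of size $n$. The total time is $\mathrm{poly}(n,T)$. $\square$

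### B.6 Proof of polynomial error amplification (Theorem 1)

Let $c_1\in(0,1/2)$ be a constant. Choose a rational $\alpha$ with
$$\frac{c_1}{2C\log(2C)}\le\alpha\le\frac{c_1}{C\log(2C)}.$$
Then $\log(33/\alpha)=O(\log(1/c_1)\log(2C))$. Uniformly in $C\ge1$, it follows that
$$C\alpha\log(33/\alpha)=O(c_1\log(1/c_1)).$$

Take $c_1$ sufficiently small in terms of $c_0$ and $\delta_0$. By Propositions 4 and 5, a learner with the exponent of Proposition 4 would then solve $n^3$-SIVP in quantum time $2^{c_0n}\mathrm{poly}(n)$, contradicting Assumption 1.

That exponent satisfies
$$\frac{\alpha}{32000\log(33/\alpha)}\ge\frac{c}{C\log^2(2C)}$$
for some $c>0$ depending only on $c_1$. In both learning problems, a learner with a smaller exponent is also a learner with a larger one, which completes the proof. $\square$
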